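# Randomized dividend policy: minimax gaps under Epstein–Zin and Maenhout preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an executive with Maenhout's ambiguity-averse preference gains by drawing her dividend policy at random. The surplus has constant volatility and a constant or linearly mean-reverting drift, the ambiguity aversion lies in $(0,1)$, and the free-boundary problem for the robust dividend threshold is assumed to have a smooth solution. If the robust value function is concave, the threshold strategy is part of a saddle point. Otherwise the minimax equality fails at every positive surplus, and a lottery over two strategies beats every non-random one. For a Brownian surplus, with a bankruptcy payout in an explicit interval, the two regimes are separated by an explicit critical payout. Below it we solve the randomized problem for every initial surplus, and show that no lottery over finitely many strategies is optimal. An investor holding identical firms with identical cash flows then wants them to follow a continuum of different dividend policies.

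## 1. Introduction

In the classical dividend problem (see Jeanblanc-Picqué and Shiryaev [12]), nothing is gained by randomization, since the value of a lottery is the average of the values of its outcomes. Under ambiguity this argument fails. As Raiffa [14] observed, a coin toss may hedge one unfavorable model against another.

Chen, Park and Wong [7] study dividends under the preference of Maenhout [13]. Building on Skiadas [15], they identify it with an Epstein–Zin (EZ) singular control utility, and they give conditions under which a threshold strategy is optimal. They also point out that bankruptcy makes the set of dividend strategies nonconvex. This paper asks whether that nonconvexity costs anything:

> *Can a lottery over dividend strategies be strictly better than the robust threshold strategy?*

The question can be posed without coins. The value of a lottery is the value of a fund of identical firms that receive the same shocks and follow different payout rules. Moreover, a profitable lottery means that maximization over dividends and minimization over models cannot be interchanged.

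Our first result (Theorem 2.6) is a dichotomy. It covers Brownian and Ornstein–Uhlenbeck surpluses for which the free-boundary problem of [7] is solvable. Randomization is useless if and only if the value function is concave, and this is decided by its second derivative at the bankruptcy point. In the Brownian case the criterion becomes an explicit lower bound $\xi_c$ on the bankruptcy payout (Corollary 2.8). This bound always lies strictly inside the range of payouts considered in [7].

Our second result (Theorem 2.12) solves the randomized Brownian problem for the payouts in that range below $\xi_c$. The natural state is a measure, namely the distribution of surplus among the surviving firms. We show that an optimal fund keeps this distribution in a one-parameter family, up to translation. The family comes from a problem with two free boundaries (Proposition 2.10). The fund pays dividends at one boundary and loses its weakest firms at the other.

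These results bear on the reading of dividends as a signal of confidence proposed in [7]. In the solved regime, firms with the same earnings and the same ambiguity aversion optimally pay different dividends.

We next place the results in the literature. Hansen et al. [11] use the interchange of maximization and minimization to give robust rules a Bayesian interpretation. Delage et al. [9] study when randomization helps in static problems, and Belomestny and Krätschmer [3] use randomized stopping times under model uncertainty. The closest result on dividends is Chakraborty et al. [6, Theorem 3.1], for an entropy penalty; see also Cohen et al. [8]. In the equilibrium of [6], and in the verification argument of [7], the adverse model is a feedback of the controlled surplus. It therefore changes when the strategy changes, and gives no bound against a fixed model. To our knowledge, neither a criterion for a minimax gap nor an optimal randomization has been given for robust dividends.

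Several tools are borrowed. The upper bounds are supporting-hyperplane arguments, as in Bank and Riedel [2]. Lemma 3.1 is a version of [7, Theorem 2.10], proved in the spirit of the variational utility of Dumas et al. [10]. Gradual liquidation resembles the downsizing in Biais et al. [4], although no firm here can downsize or transfer cash. Recovering a distribution from its conditional means is the device of Azéma and Yor [1].

Section 2 states the results, and Section 3 contains the proofs.

### 1.1. Notation and preliminaries

Let $W$ be a Brownian motion with augmented filtration $(\mathcal F_t)$. Fix $R\in(0,1)$, a discount rate $\rho>0$ and a bankruptcy payout $\xi_0>0$, and put $p:=1-R$.

Let $\Theta$ be the set of progressively measurable $\theta$ for which $\eta^\theta:=\exp(\int\theta\,dW-\frac12\int\theta^2dt)$ is a martingale. Define
$$
\zeta_t^\theta:=\eta_t^\theta\exp\Big(\int_0^t\frac{\theta_s^2}{2R}\,ds\Big),\qquad \pi_t^\theta:=e^{-\rho t}\zeta_t^\theta,\qquad N^\theta:=(\zeta^\theta)^{-p/R}.
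$$
The process $N^\theta$ is the stochastic exponential of $-\frac pR\int\theta\,dW$, hence a positive local martingale. Integrals against dividend flows include the jump at time zero.

## 2. Main results

### 2.1. Randomized dividend flows under Maenhout preferences

Fix $\mu>0$ and $\kappa\ge0$. For $x>0$, the controlled surplus is
$$
X_t=x+\int_0^t(\mu-\kappa X_s)\,ds+W_t-D_t .
$$
Any constant volatility can be normalized to one by changing the monetary unit. For $\kappa>0$ this is the surplus of Cadenillas et al. [5] and [7, Remark 2.14].

**Definition 2.1.** Let $\mathcal A^x$ be the set of adapted, right-continuous, nondecreasing $D$ with $D_{0-}=0$ and $D_t-D_{t-}\le X_{t-}$, stopped at $\tau:=\inf\{t:X_t\le0\}$. For $D\in\mathcal A^x$ and $\theta\in\Theta$, set
$$
J(D,\theta):=\mathbb E\Big[\int_0^\tau\pi^\theta_t\,dD_t+\pi_\tau^\theta\,\xi_0\mathbf 1_{\{\tau<\infty\}}\Big]\in[0,\infty].
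$$

This is the closed form of Maenhout's criterion obtained in [7, Section 3.2]. Unlike [7], we allow lump sums at all times, and we allow $J=\infty$ instead of imposing integrability on $\theta$.

**Definition 2.2.** A *randomized flow* is a jointly measurable family $\mathbf D=(D^\alpha)_{\alpha\in(0,1)}$ in $\mathcal A^x$. It is *finite* if it contains only finitely many distinct strategies. Put $J(\mathbf D,\theta):=\int_0^1J(D^\alpha,\theta)\,d\alpha$ and
$$
\mathcal V(x):=\sup_D\inf_\theta J(D,\theta),\qquad
\mathcal V^{\mathrm r}(x):=\sup_{\mathbf D}\inf_\theta J(\mathbf D,\theta),\qquad
\overline{\mathcal V}(x):=\inf_\theta\sup_DJ(D,\theta).
$$
Clearly $\mathcal V\le\mathcal V^{\mathrm r}\le\overline{\mathcal V}$.

**Remark 2.3.** The label $\alpha$ can be read as a uniform draw on which the true model does not depend. It can also be read as the name of a firm in a fund. Then $\inf_\theta J(\mathbf D,\theta)$ is the robust value of the fund's total payout, and nothing is hidden from the adversary.

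### 2.2. A criterion for the minimax equality

For a positive function $f$, let
$$
\mathcal Lf:=\frac12f''+(\mu-\kappa x)f'-\frac R2\frac{(f')^2}{f}-\rho f .
$$

**Assumption 2.4.** There are $b>0$ and $v\in C^2(\mathbb R_+)$ with $v(0)=\xi_0$ such that
$$
\mathcal Lv=0,\ \ v'\ge1\ \text{ on }[0,b],\qquad\quad \mathcal Lv\le0,\ \ v'=1\ \text{ on }[b,\infty).
$$

This is the free-boundary problem of [7], whose Proposition 2.16 gives sufficient conditions for solvability. For $\kappa=0$, see Corollary 2.8.

Let $y$ be the surplus reflected at both ends of $[0,b]$:
$$
y_t=x+\int_0^t(\mu-\kappa y_s)\,ds+W_t+L^0_t-L^b_t,\qquad L^0_0=0,\quad L_0^b=(x-b)^+ .
$$
Here $L^0$ and $L^b$ increase only when $y=0$ and $y=b$, respectively. With $\tau^*:=\inf\{t:y_t=0\}$, the threshold strategy is $D^*:=L^b_{\cdot\wedge\tau^*}$. We first recover [7, Theorem 2.17] for our admissible sets.

**Proposition 2.5.** *Under Assumption 2.4, $\mathcal V(x)=v(x)=\inf_\theta J(D^*,\theta)$ for all $x>0$.*

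**Theorem 2.6.** *Suppose that Assumption 2.4 holds, and let $x>0$.*

*i. If $v''(0)\le0$, then $v$ is concave and $\mathcal V(x)=\mathcal V^{\mathrm r}(x)=\overline{\mathcal V}(x)$. With $\theta^*_t:=-Rv'(y_t)/v(y_t)$,*
$$
J(D,\theta^*)\le J(D^*,\theta^*)\le J(D^*,\theta)\qquad\text{for all }D\in\mathcal A^x,\ \theta\in\Theta .
$$

*ii. If $v''(0)>0$, then $\mathcal V(x)<\mathcal V^{\mathrm r}(x)\le\overline{\mathcal V}(x)$. More precisely, there are $\beta\in(0,1)$ and $\tilde D\in\mathcal A^x$, continuous after time zero, such that*
$$
\inf_\theta\big[(1-\beta)J(D^*,\theta)+\beta J(\tilde D,\theta)\big]>v(x).
$$

The kernel $\theta^*$ continues after $\tau^*$ as if the ruined firm were kept alive by capital injections. This is how it controls strategies that outlive $D^*$. Part ii uses only continuous flows, so the gap is not caused by admitting lump sums.

### 2.3. Optimal randomization for a Brownian surplus

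**Assumption 2.7.** We have $\kappa=0$, $\mu^2>2R\rho$ and $\psi^-<\xi_0<\psi^+$, where $\psi^\pm:=\big(\mu\pm\sqrt{\mu^2-2R\rho}\big)/(2\rho)$.

The range of $\xi_0$ is that of [7, Assumption 2.12 iii]. Let $\varphi$ be the maximal positive solution of $\mathcal L\varphi=0$ with $\varphi(0)=\psi^+$ and $\varphi'(0)=1$. Its $p$-th power is a linear combination of two exponentials. Define
$$
\xi_c:=\psi^+\exp\Big(-\int_{1/\psi^+}^{1/\psi^-}\frac{s\,ds}{ps^2+2\mu s-2\rho}\Big).\tag{2.1}
$$

**Corollary 2.8.** *Under Assumption 2.7, Assumption 2.4 holds with $\varphi(-b)=\xi_0$ and $v=\varphi(\cdot-b)$ on $[0,b]$. Moreover, $\psi^-<\xi_c<\psi^+$, and $v''(0)>0$ if and only if $\xi_0<\xi_c$.*

**Remark 2.9.** Partial fractions in (2.1) give $\xi_c/\psi^+\to R^{1/(1-R)}$ as $\rho\downarrow0$. Thus, for $R=1/2$ and small $\rho$, randomization pays when bankruptcy recovers less than about a quarter of the value $v(b)=\psi^+$.

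Suppose from now on that $\xi_0<\xi_c$. Define $z_1<0$, $a_\infty$ and $B_\infty$ by
$$
\varphi(z_1)=\xi_c,\qquad a_\infty:=\psi^-(1-\xi_0/\xi_c),\qquad B_\infty:=a_\infty-z_1 .
$$
We describe a fund by two numbers. The first, $c$, is the surplus of a firm that has never paid. The second, $\delta$, is the average cumulative dividend of the surviving firms, whose average surplus is therefore $c-\delta$. The function $\Phi$ below will be the value per surviving firm.

**Proposition 2.10.** *Suppose that Assumption 2.7 holds and $\xi_0<\xi_c$. There are smooth functions $K,B,\underline c,\overline c$ on $\mathbb R_+$ such that*
$$
\Phi(c,\delta):=K(\delta)\,\varphi\big(c-\delta-B(\delta)\big),\qquad\lambda:=-\Phi_\delta,\qquad\iota:=\Phi-(c-\delta)\lambda
$$
*are smooth on $\{0\le\delta\le c\le\overline c(\delta)\}$ and satisfy the following.*

*i. $K$ decreases to $1$, $B$ decreases to $B_\infty$, and $\Phi(0,0)=\xi_0$.*

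*ii. $\delta<\underline c(\delta)<\overline c(\delta)$, and both curves have positive derivative. As $\delta\to\infty$, $\underline c(\delta)-\delta\to a_\infty$ and $\overline c(\delta)-\delta\to B_\infty$.*

*iii. On $c=\overline c(\delta)$, $\lambda=1$ and $\lambda_c=0$. On $c=\underline c(\delta)$, $\iota=\xi_0$ and $\iota_c=0$. On both curves, $\lambda_\delta=0$.*

*iv. $\iota\ge\xi_0$ everywhere, $\lambda>1$ for $\underline c(\delta)\le c<\overline c(\delta)$, and $\Phi>\xi_0+c-\delta$ for $c>\delta$.*

We work with the functions constructed in Section 3.4, where $(K,B)$ is a branch of the stable manifold of the planar system (3.7).

Let $c_t:=x+\mu t+W_t$ and $T:=\inf\{t:c_t=0\}$. Extend $\underline c^{-1}$ and $\overline c^{-1}$ by zero to the left, and put $\delta_0:=\overline c^{-1}(x)$. Define $\delta_t$ on $[0,T]$ by alternating two rules, with $S$ the last switching time:

- $\delta_t=\delta_S\vee\max_{S\le s\le t}\overline c^{-1}(c_s)$, until $c_t\le\underline c(\delta_t)$;
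- $\delta_t=\delta_S\wedge\min_{S\le s\le t}\underline c^{-1}(c_s)$, until $c_t\ge\overline c(\delta_t)$.

The switching times do not accumulate, because $\inf(\overline c-\underline c)>0$. Hence $\delta=\delta_0+\delta^+-\delta^-$ with continuous nondecreasing $\delta^\pm$. The process $\delta^+$ increases only when $c=\overline c(\delta)$, and $\delta^-$ only when $c=\underline c(\delta)$. The pair $(c,\delta)$ stays in
$$
\mathcal S:=\{\underline c(\delta)\le c\le\overline c(\delta)\}\cup\big([0,\underline c(0)]\times\{0\}\big).
$$

**Definition 2.11.** Put $a(\delta):=\underline c(\delta)-\delta$ and
$$
G(\delta):=\exp\int_0^\delta\frac{ds}{a(s)},\qquad m_t:=\exp\Big(-\int_0^t\frac{d\delta^-_s}{a(\delta_s)}\Big).
$$
Let $F(r):=0$ for $r<1$ and $F(r):=\underline c(G^{-1}(r))$ for $r\ge1$. The family $\mathbf D^\sharp$ consists of the flows
$$
D^\alpha_t:=F\big(\alpha\,G(\delta_t)/m_t\big),\quad\text{stopped at}\quad\tau^\alpha:=T\wedge\inf\{t:m_t\le\alpha\}.
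$$
Finally, let $\theta_t^\sharp:=-R\,(\Phi_c/\Phi)(c_t,\delta_t)\mathbf 1_{\{t<T\}}$.

**Theorem 2.12.** *Suppose that Assumption 2.7 holds and $\xi_0<\xi_c$, and let $x>0$.*

*i. $\mathbf D^\sharp$ is a randomized flow, and $\tau^\alpha$ is the ruin time of $D^\alpha$.*

*ii. For all $D\in\mathcal A^x$ and $\theta\in\Theta$,*
$$
J(D,\theta^\sharp)\le\delta_0+\Phi(x,\delta_0)\le J(\mathbf D^\sharp,\theta).
$$
*Hence $\mathbf D^\sharp$ is optimal, and $\mathcal V^{\mathrm r}(x)=\overline{\mathcal V}(x)=\delta_0+\Phi(x,\delta_0)>\mathcal V(x)$.*

*iii. $\mathcal V^{\mathrm r}(x)-\mathcal V(x)\to b-B_\infty>0$ as $x\to\infty$.*

*iv. No finite randomized flow attains $\mathcal V^{\mathrm r}(x)$.*

**Remark 2.13.** Before $T$, the fraction of surviving firms is $m_t>0$. The fund therefore lives exactly as long as a firm that never pays. Among survivors, $\alpha G(\delta_t)/m_t$ is uniform on $(0,G(\delta_t))$, so the law of the cushion $\underline c(\delta_t)-D_t^\alpha$ depends only on $\delta_t$. Since $a(\delta)\to a_\infty$, this law tends to the exponential law with mean $a_\infty$ as $\delta_t\to\infty$. We do not determine the optimal randomization for $\kappa>0$.

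## 3. Proofs

For a positive solution $f$ of $\mathcal Lf=0$ with $g=f'/f$, the linearization of $\mathcal L$ at $f$ is
$$
\mathcal Gh:=\tfrac12h''+(\mu-\kappa x-Rg)h'+\big(\tfrac R2g^2-\rho\big)h .
$$
It satisfies
$$
\mathcal Gf=0,\qquad\mathcal Gf'=\kappa f' .\tag{3.1}
$$
If $\theta=-Rg$ is evaluated along a surplus process, then Itô's formula for $\pi^\theta h$ along that process has $dt$-term $\pi^\theta\mathcal Gh$.

### 3.1. Robust value of a payout stream: Proof of Proposition 2.5

**Lemma 3.1.** *Let $T\le\infty$ be a stopping time, $A$ a continuous nondecreasing adapted process with $A_0=0$, and $\vartheta$ a bounded kernel. Suppose that on $[0,T]$ we have $0<Y_t\le Ce^{-\rho t}$ and*
$$
dY=-dA+\frac{\vartheta^2}{2R}Y\,dt-\frac\vartheta RY\,dW .
$$
*Put $j(\theta):=\mathbb E\big[\int_0^T\zeta^\theta dA+\zeta^\theta_TY_T\mathbf 1_{\{T<\infty\}}\big]$.*

*i. The process $\zeta^\vartheta Y$ is bounded on $[0,T]$, and $j(\theta)\ge j(\vartheta)=Y_0$ for all $\theta\in\Theta$.*

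*ii. Suppose that $T<\infty$ a.s., $\mathbb E[N_T^\vartheta]=1$ and $j(\theta_n)\to Y_0$. Then for each $\varepsilon>0$,*
$$
\mathbb P\big(\zeta^{\theta_n}\ge(1+\varepsilon)^{-R/p}\zeta^\vartheta\text{ on }[0,T]\big)\to1 .
$$

The process $V=Y^p$ satisfies $dV=-pV^{-R/p}dA$ up to a local martingale, which is the EZ recursion of [7].

*Proof.* Let $\Gamma:=\exp(-\int dA/Y)$. Itô's formula for $\log Y$ gives $Y=Y_0\Gamma(\zeta^\vartheta)^{-1/R}$. Therefore
$$
\zeta^\vartheta Y=Y_0\Gamma N^\vartheta=(Y_0\Gamma)^RY^p\le C'e^{-p\rho t},
$$
and $\zeta^\vartheta Y+\int\zeta^\vartheta dA=Y_0+Y_0\int\Gamma\,dN^\vartheta$. Localization, with bounded and monotone convergence, yields $j(\vartheta)=Y_0$.

Let $\gamma$ be the random measure $-d\Gamma$ on $[0,T)$, with an additional atom $\Gamma_T$ at $T$ if $T<\infty$. With $r:=N^\theta/N^\vartheta$ we have
$$
j(\theta)=Y_0\,\mathbb E\int N^\vartheta r^{-R/p}\,d\gamma .
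$$
In particular $\mathbb E\int N^\vartheta d\gamma=1$. Also $\mathbb E\int N^\theta d\gamma\le1$, since $\Gamma N^\theta-\int N^\theta d\Gamma$ is a nonnegative local martingale starting at one. Hence
$$
\frac{j(\theta)}{Y_0}-1\ge\mathbb E\int N^\vartheta\Big(r^{-R/p}-1+\frac Rp(r-1)\Big)d\gamma .\tag{3.2}
$$
The bracket is strictly convex in $r$, with minimum zero at $r=1$. This proves i.

For ii, the atom at $T$ in (3.2) shows that $r^n_T\to1$ in probability. Under the equivalent measure $\tilde{\mathbb P}:=N_T^\vartheta\cdot\mathbb P$, the process $r^n_{\cdot\wedge T}$ is a positive supermartingale starting at one. If $S_n$ is the first time it reaches $1+\varepsilon$, then
$$
1\ge\tilde{\mathbb E}[r^n_{S_n\wedge T}]\ge\varepsilon\,\tilde{\mathbb P}(S_n\le T)+\tilde{\mathbb E}[r^n_T\wedge1].
$$
Thus $\mathbb P(S_n\le T)\to0$, which is the claim. ∎

*Proof of Proposition 2.5.* Apply Lemma 3.1 with $Y_t=e^{-\rho t}v(y_t)$, $A_t=\int_{(0,t]}e^{-\rho s}dD^*_s$, $T=\tau^*$ and $\vartheta=\theta^*$. Adding the initial payment gives
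$$
J(D^*,\theta)\ge J(D^*,\theta^*)=v(x)\qquad\text{for all }\theta\in\Theta.\tag{3.3}
$$
Conversely, given $D$, take the bounded kernel $\theta_t=-R(v'/v)(X_t)\mathbf 1_{\{t<\tau\}}$. Since $\mathcal Lv\le0$ and $v'\ge1$, the process $\pi^\theta v(X)+\int\pi^\theta dD$, stopped at $\tau$, is a nonnegative local supermartingale with initial value at most $v(x)$. Hence $J(D,\theta)\le v(x)$. ∎

### 3.2. Proof of Theorem 2.6

**Step 1. The condition $v''(0)\le0$ implies concavity.** On $[0,b]$, the function $g=v'/v>0$ is smooth and satisfies $g'=2\rho-2(\mu-\kappa x)g-pg^2$. Thus
$$
g''=-2(\mu-\kappa x+pg)\,g'+2\kappa g .
$$
If $g'$ were nonnegative at some point, it would remain so up to $b$. But $v''(b)=0$ gives $g'(b)=-g(b)^2<0$. So $g$ is strictly decreasing, and so is $k:=\frac R2g^2-\rho-\kappa$.

By (3.1), $v'''=-2kv'$ at the zeros of $v''$ in $[0,b]$. Suppose that $v''(0)\le0$ and that $v''>0$ somewhere. Then $v''>0$ on an interval $(x_1,x_2)\subset[0,b]$, with $v''=0$ at both ends. This gives $v'''(x_1+)\ge0\ge v'''(x_2-)$, so $k(x_1)\le0\le k(x_2)$, a contradiction.

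**Step 2. A tangent-line identity.** Write $\pi:=\pi^{\theta^*}$. For $D\in\mathcal A^x$, put $U:=v(y)+v'(y)(X-y)$. By (3.1) and $v''(b)=0$, up to local martingales,
$$
d(\pi v(y))=\pi v'(y)(dL^0-dL^b),\qquad d(\pi v'(y))=\pi\big(\kappa v'(y)\,dt+v''(0)\,dL^0\big).
$$
Moreover $d(X-y)=-\kappa(X-y)\,dt-dD+dL^b-dL^0$. The product rule gives, for $t\le\tau$,
$$
\pi_tU_t+\int_0^t\pi\,dD=v(x)-\int_0^t\pi\,(v'(y)-1)\,dD+v''(0)\int_0^t\pi X\,dL^0+\text{local martingale}.\tag{3.4}
$$

**Step 3. Proof of i.** By concavity, $U\ge v(X)\ge\xi_0$. The left side of (3.4) is then a nonnegative supermartingale, so $J(D,\theta^*)\le v(x)$. Together with (3.3), this proves i.

**Step 4. A profitable deviation.** Let $v''(0)>0$, and choose $\epsilon\in(0,b)$ with $v''>0$ on $[0,\epsilon]$. Let $\tilde D:=D^*+D^*\wedge\epsilon$, stopped at its ruin time $\tau$. Up to $\tau\wedge\tau^*$,
$$
y_t-X_t=\int_0^te^{-\kappa(t-s)}\,d(D^*\wedge\epsilon)_s\in[0,\epsilon].
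$$
Hence $\tau\le\tau^*<\infty$ and $y_\tau\le\epsilon$. Moreover $y_\tau>0$ on the event that $D^*$ pays before $\tau^*$, which has positive probability.

Both integrals on the right of (3.4) vanish, because $\tilde D$ pays only when $y=b$ and $L^0_\tau=0$. The process $\pi U$ is bounded on $[0,\tau]$ by Lemma 3.1 i. Localizing, we obtain
$$
J(\tilde D,\theta^*)-v(x)=\mathbb E[\pi_\tau(\xi_0-U_\tau)]=\mathbb E\Big[\pi_\tau\int_0^{y_\tau}s\,v''(s)\,ds\Big]>0.\tag{3.5}
$$

**Step 5. Proof of ii.** Suppose that no $\beta$ works. Then there are $\beta_n\downarrow0$ and $\theta_n\in\Theta$ with
$$
(1-\beta_n)J(D^*,\theta_n)+\beta_nJ(\tilde D,\theta_n)\le v(x)+\beta_n^2 .
$$
By (3.3), $J(\tilde D,\theta_n)\le v(x)+\beta_n$. Since $J\ge0$, we also have $J(D^*,\theta_n)\to v(x)$.

A Brownian motion with bounded drift, reflected in $[0,b]$, hits zero almost surely. Girsanov's theorem therefore gives $\mathbb E[N^{\theta^*}_{\tau^*}]=1$, and Lemma 3.1 ii applies. Since $\tau\le\tau^*$, it yields $\liminf_nJ(\tilde D,\theta_n)\ge J(\tilde D,\theta^*)$. This contradicts (3.5). ∎

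### 3.3. Proof of Corollary 2.8

From now on $\kappa=0$ and $g:=\varphi'/\varphi$. We have
$$
g'=-P(g),\qquad\varphi''=q(g)\,\varphi,
$$
where $P(s):=ps^2+2\mu s-2\rho$ and $q(s):=s^2-P(s)=Rs^2-2\mu s+2\rho$.

The roots of $q$ are $1/\psi^\pm$, so $P>0$ on $[1/\psi^+,\infty)$. Thus $g$ is strictly decreasing and blows up at a finite point $z_*<0$, where $\varphi\to0$. Since $d\log\varphi/dg=-g/P(g)$, formula (2.1) says that $\varphi=\xi_c$ exactly where $g=1/\psi^-$. This point is $z_1$. Hence $\varphi''>0$ on $(z_*,z_1)$, $\varphi''<0$ on $(z_1,0)$, and $\varphi''(0)=0$. In particular
$$
\psi^+>\xi_c=\psi^-\varphi'(z_1)>\psi^- .
$$

Define $b>0$ by $\varphi(-b)=\xi_0$. On $[z_1,0]$ we have $\varphi'\ge1$ by concavity. For $-b\le z\le z_1$ we have $\varphi'=g\varphi\ge\xi_0/\psi^->1$. For $x\ge b$, the function $v=\psi^++x-b$ satisfies $\mathcal Lv=\mu-R/(2v)-\rho v\le0$. So Assumption 2.4 holds. Finally, $v''(0)>0$ if and only if $-b<z_1$, that is, $\xi_0<\xi_c$. ∎

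When $\xi_0<\xi_c$, strict convexity on $[-b,z_1]$ gives $a_\infty=(\xi_c-\xi_0)/\varphi'(z_1)<z_1+b$. Thus $B_\infty<b$.

### 3.4. Analysis of the two free boundaries: Proof of Proposition 2.10

We work in the variable $z=c-\delta-B$, in which the lower and upper boundaries are called $l$ and $u$. Define $z_0\in(z_1,0)$ by $g(z_0)=\sqrt{2\rho/R}$. With $\omega:=e^{2\mu z}\varphi^{2p}$, we have
$$
\mathcal G(\varphi j)=\frac{\varphi}{2\omega}\,(\omega j')' .\tag{3.6}
$$

#### 3.4.1. Preliminary lemmas

Let $\lambda^u$ solve $\mathcal G\lambda^u=0$ with $\lambda^u(u)=1$ and $(\lambda^u)'(u)=0$. By (3.1),
$$
\lambda^u=M(u)\varphi'+n(u)\varphi,\qquad M:=\frac{g}{\varphi P(g)},\qquad n:=-\frac{q(g)}{\varphi P(g)} .
$$

**Lemma 3.2.** *Let $u\in[z_0,0]$.*

*i. We have $0<M(u)\le M(0)=1$ and $n(0)=0$, while $n(u)>0$ for $u<0$. Also $n'=-gM'$. If $u>z_0$, then $(\lambda^u)''(u)>0$, $M'(u)>0$, and $\partial_u\lambda^u(z)>0$ for $z<u$.*

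*ii. There is $u^\dagger\le z_0$ such that $(\lambda^u)'>0$ on $(z_*,u^\dagger)$ and $(\lambda^u)'<0$ on $(u^\dagger,u)$. If $u=z_0$, then $u^\dagger=z_0$.*

*Proof.* The equation gives $(\lambda^u)''(u)=2\rho-Rg(u)^2$. The function $\partial_u\lambda^u=\varphi\,(M'(u)g+n'(u))$ vanishes at $u$, with slope $-(\lambda^u)''(u)$. Hence $n'=-gM'$ and $M'=(2\rho-Rg^2)/(\varphi P(g))$, and i follows.

For ii, write
$$
(\lambda^u)'=M(u)\,\varphi'\Big(\frac{q(g)}g-\frac{q(g(u))}{g(u)}\Big).
$$
The function $q(s)/s$ is strictly convex, is minimal at $s=g(z_0)$, and tends to infinity with $s$. ∎

Given $(K,B,u)$, define
$$
I(z):=K\varphi(z)-\xi_0-(z+B)\lambda^u(z).
$$
Call $(K,B,u,l)$ a *contact* if $K>1$, $z_0\le u\le0$, $z_*<-B\le l\le u$, and
$$
I\ge0\text{ on }[-B,u],\qquad I(l)=I'(l)=0 .
$$
In particular, a contact satisfies $K\varphi(-B)\ge\xi_0$.

**Lemma 3.3.** *Every contact has the following properties.*

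*i. $K\varphi(z)>\xi_0+z+B$ on $(-B,0]$.*

*ii. $-B<l<z_0<u$. Moreover, $(\lambda^u)'>0$ on $[-B,l]$ and $\lambda^u>1$ on $[l,u)$.*

*iii. The point $l$ is the only zero of $I$ in $(-B,u]$, and $I''(l)>0$.*

*iv. The pair $(u,l)$ is determined by $(K,B)$.*

*Proof.* i. For $-B\le z\le z_1$ we have $K\varphi'=gK\varphi\ge\xi_0/\psi^->1$. On $[z_1,0]$ we have $K\varphi'\ge K>1$. Now integrate from $-B$.

ii. The function $K\varphi'-\lambda^u=\varphi\,[(K-M(u))g-n(u)]$ is positive at $u$. Since $K>M(u)$ and $g$ decreases, it is positive on $[-B,u]$. We have
$$
I'=K\varphi'-\lambda^u-(z+B)(\lambda^u)' ,
$$
so every critical point of $I$ in $[-B,u]$ lies in $(-B,u^\dagger)$. This applies to $l$. By i,
$$
\lambda^u(l)=\frac{K\varphi(l)-\xi_0}{l+B}>1=\lambda^u(u).
$$
Lemma 3.2 ii now excludes $u=z_0$ and gives the remaining claims.

iii. By i, $I(u)>0$. Interior zeros of $I$ are minima, so they lie to the left of $z_0$ and satisfy $\mathcal GI\ge0$. A direct computation gives $\mathcal GI=\varphi H(g)$, where
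$$
H(s):=M(u)(\mu s-2\rho)-n(u)(\mu+ps)-\xi_0\big(\tfrac R2s^2-\rho\big)E(s)
$$
and $E$ is $1/\varphi$ expressed as a function of $s=g$. We have
$$
E'=\frac{sE}{P},\qquad E''=\frac{(Rs^2-2\rho)E}{P^2}.
$$
For $s\ge g(z_0)$, both $E$ and $\frac R2s^2-\rho$ are nonnegative, strictly increasing and convex. Hence $H$ is strictly concave there.

Write $I=\varphi j$. If $I$ had two interior zeros, then $H(g)>0$ between them. By (3.6), $\omega j'$ would be strictly increasing there, although it vanishes at both zeros. If $I''(l)=0$, then $H(g(l))=0$, so $H(g)<0$ immediately on one side of $l$. By (3.6), $j<0$ on that side, contradicting $I\ge0$.

iv. Let $(u_1,l_1)$ and $(u_2,l_2)$ be contacts for $(K,B)$ with $u_1<u_2$. By Lemma 3.2 i, the function $I$ for $u_2$ is negative at $l_1$, which is impossible. So $u$ is unique, and $l$ is unique by iii. ∎

At a contact, $\partial_KI(l)>0$, $\partial_BI(l)<0$, $\partial_uI(l)<0$ and $I''(l)>0$. By the implicit function theorem, the equations $I(l)=I'(l)=0$ locally define $(u,l)$ as smooth functions of $(K,B)$, with
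$$
u_K>0>u_B .
$$
Let $\mathcal C$ be the set of $(K,B)$ that have a contact with $u<0$ and $K\varphi(-B)>\xi_0$. For such a contact, $l$ is the only zero of $I$ on the compact interval $[-B,u]$, and it is nondegenerate. Hence $\mathcal C$ is open and $(u,l)$ is smooth on $\mathcal C$.

#### 3.4.2. Proof of Proposition 2.10

Consider the system, with $\delta$ as the independent variable,
$$
K'=-n(u),\qquad B'=\frac{M(u)}{K}-1,\qquad u=u(K,B).\tag{3.7}
$$
It says precisely that $-\Phi_\delta(c,\delta)=\lambda^u(c-\delta-B)$.

**Step 1. The rest point.** Take $(K,B,u,l)=(1,B_\infty,0,z_1)$. Then $I(z_1)=0$ and $I'=-(z+B_\infty)\varphi''$. So $I>0$ elsewhere on $[-B_\infty,0]$, and $I''(z_1)=-a_\infty\varphi'''(z_1)>0$. The implicit function theorem applies as above, and $(1,B_\infty)$ is a rest point of (3.7). With $g$ and $M'$ evaluated at $0$, its Jacobian is
$$
\begin{pmatrix}gM'u_K&gM'u_B\\ M'u_K-1&M'u_B\end{pmatrix}.
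$$
The determinant is $gM'u_B<0$, so the rest point is a saddle.

A stable eigenvector $(e_1,e_2)$ satisfies $gM'(u_Ke_1+u_Be_2)=-\nu e_1$ with $\nu>0$. Thus $e_1\ne0$. Taking $e_1>0$, we get $u_Ke_1+u_Be_2<0$. Near the rest point, the corresponding branch of the stable manifold therefore has $K>1$ and $u<0$, and it lies in $\mathcal C$.

**Step 2. Backward continuation.** Extend this solution to its maximal interval $(\delta_*,\infty)$ in $\mathcal C$. There $K'<0$ and $B'\le1/K-1<0$. So $B$ grows at least linearly as $\delta$ decreases. Since $B<-z_*$, the endpoint $\delta_*$ is finite.

The right side of (3.7) is bounded, so $(K,B)$ has a limit at $\delta_*$. The limit satisfies $K>1$ and $K\varphi(-B)\ge\xi_0$, whence $-B>z_*$. Every limit point of $(u,l)$ gives a contact. By Lemma 3.3 and the implicit function theorem, all four functions extend smoothly to $\delta_*$.

If $u(\delta_*)=0$, then $K'=0$ and $u'=u_BB'>0$ at $\delta_*$. This contradicts $u<0$ on $(\delta_*,\infty)$. By maximality we must therefore have $K\varphi(-B)=\xi_0$ at $\delta_*$.

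Translate so that $\delta_*=0$, and set
$$
\underline c:=\delta+B+l,\qquad\overline c:=\delta+B+u .
$$
Since $\iota-\xi_0=I$, the construction and Lemma 3.3 give all the claims, except that $\lambda_\delta$ vanishes on the curves and that the curves increase.

**Step 3. Monotonicity of the curves.** Let $\chi:=\Phi_{\delta\delta}=-\lambda_\delta$, so that $\iota_\delta=(c-\delta)\chi$. Differentiating $\lambda=1$ along $\overline c$ and $\iota=\xi_0$ along $\underline c$ shows that $\chi=0$ on both curves.

Differentiating $\mathcal L\Phi(\cdot,\delta)=0$ twice in $\delta$ gives
$$
\mathcal G\chi=R\,\Phi\,\big((\lambda/\Phi)_c\big)^2>0,\qquad\text{since}\quad(\lambda/\Phi)_c=-M(u)P(g)/K<0.\tag{3.8}
$$
By (3.6), $\chi_c<0$ at $\underline c$ and $\chi_c>0$ at $\overline c$. Differentiating $\lambda_c=0$ and $\iota_c=0$ along the respective curves, we conclude that
$$
\overline c'=\chi_c/\lambda_{cc}>0,\qquad\underline c'=-(\underline c-\delta)\,\chi_c/\iota_{cc}>0 .\qquad∎
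$$

### 3.5. Verification theorem: Proof of Theorem 2.12

On $\mathcal S$ we have $-B(0)\le z\le0$. So $\Phi$, $\lambda$, their $c$-derivatives and $\theta^\sharp$ are bounded. Write $\pi:=\pi^{\theta^\sharp}$.

**Step 1. Admissibility.** The process
$$
\Lambda_t:=\frac{G(\delta_t)}{m_t}=G(\delta_0)\exp\int_0^t\frac{d\delta_s^+}{a(\delta_s)}
$$
is continuous and nondecreasing. Hence $D^\alpha=F(\alpha\Lambda)$ is right-continuous and nondecreasing.

For $t<\tau^\alpha$ we have $\alpha\Lambda_t<G(\delta_t)$. So either $D_t^\alpha=0<c_t$, or $\delta_t>0$ and $D^\alpha_t<\underline c(\delta_t)\le c_t$. In both cases the surplus $c_t-D_t^\alpha$ is positive.

If $\tau^\alpha<T$, then $\tau^\alpha$ lies in the support of $d\delta^-$ and $m_{\tau^\alpha}=\alpha$. At that time $D^\alpha=\underline c(\delta)=c$. If $\tau^\alpha=T<\infty$, then $\delta=0$ and $m$ is constant near $T$, so $D_T^\alpha=0=c_T$. This proves i.

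**Step 2. The lower bound.** Since $\underline c\,G'=\delta G'+G$, we have $\int_0^{G(\delta)}F(r)\,dr=\delta G(\delta)$. Separating surviving and ruined firms gives
$$
\int_0^1D_t^\alpha\,d\alpha=m_t\delta_t-\int_0^t\underline c(\delta_s)\,dm_s=\delta_0+\int_0^tm_s\,d\delta_s^+,
$$
where we used $a(\delta)\,dm=-m\,d\delta^-$.

The fund's discounted payout thus has three parts: $\delta_0$ at time zero, the continuous flow $dA=e^{-\rho t}(m\,d\delta^+-\xi_0\,dm)$, and $e^{-\rho T}m_T\xi_0$ at $T$.

Put $Y_t:=e^{-\rho t}m_t\Phi(c_t,\delta_t)$. The terms of $dY$ carried by the two curves are
$$
e^{-\rho t}m\Big(-\lambda\,d\delta^+-\frac{\iota}{a(\delta)}\,d\delta^-\Big)=-dA,
$$
by Proposition 2.10 iii. Also $\mathcal L\Phi=0$ and $Y_T=e^{-\rho T}m_T\xi_0$. Lemma 3.1 with $\vartheta=\theta^\sharp$, together with Tonelli's theorem, gives $J(\mathbf D^\sharp,\theta)\ge\delta_0+\Phi(x,\delta_0)$.

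**Step 3. The upper bound.** On $\mathcal S$, let $\tilde\lambda:=\lambda\vee1$. Then $\tilde\lambda=\lambda+f(c)$, where
$$
f(c):=(1-\lambda(c,0))^+\mathbf 1_{\{c<\underline c(0)\}},
$$
and $\delta f(c)=0$. By Lemma 3.3 ii, $f$ vanishes near $\underline c(0)$ and has at most one kink, which is convex. Where $f>0$ we have $z<z_0$, so $\mathcal Gf=\frac R2g^2-\rho>0$. By the Itô–Tanaka formula, $\pi f(c)$ is a local submartingale on $[0,T]$.

Fix $D\in\mathcal A^x$, so that $X=c-D$ and $\tau\le T$. Put
$$
U:=\Phi+\tilde\lambda\,(\delta-D)=\big[\Phi-(c-\delta)\tilde\lambda\big]+\tilde\lambda X .
$$
By Proposition 2.10 iv, $U\ge\xi_0$ on $[0,\tau]$.

Apply Itô's formula to $\pi U$, with $U=\Phi+\lambda(\delta-D)-f(c)D$. We have $\mathcal G\Phi=\mathcal G\lambda=0$. The coefficient of $d\delta$ is $\pi\lambda_\delta(\delta-D)$, which vanishes on both curves. Since $\tilde\lambda(x,\delta_0)\,\delta_0=\delta_0$, we obtain for $t\le\tau$
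$$
\pi_tU_t+\int_0^t\pi\,dD=\delta_0+\Phi(x,\delta_0)-\int_0^t\pi(\tilde\lambda-1)\,dD-C_t+\text{local martingale}.\tag{3.9}
$$
Here $C$ is the integral of $D$ against the compensator of $\pi f(c)$, so it is nondecreasing. The left side of (3.9) is a nonnegative supermartingale, and therefore $J(D,\theta^\sharp)\le\delta_0+\Phi(x,\delta_0)$. With Step 2 and Theorem 2.6 ii, this proves ii.

As $x\to\infty$, we have $x-\delta_0\to B_\infty$ and $\Phi(x,\delta_0)=K\varphi(u)\to\psi^+$. Since $v(x)=x-b+\psi^+$ for $x\ge b$, part iii follows.

**Step 4. Finite lotteries are not optimal.** Suppose that strategies $D^1,\dots,D^k$, with weights $\beta_i>0$ and ruin times $\tau^i$, are optimal. By ii, $J(D^i,\theta^\sharp)=\mathcal V^{\mathrm r}(x)$ for each $i$, so equality holds throughout Step 3. This has three consequences:

- the left side of (3.9) is a martingale, closed by the random payoff in $J(D^i,\theta^\sharp)$;
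- $D^i$ increases only when $\tilde\lambda=1$;
- $U^i_{\tau^i}=\xi_0$ on $\{\tau^i<\infty\}$.

Let $h$ be a bounded kernel that vanishes after a deterministic time $t_0$, and put $\theta:=\theta^\sharp+\varepsilon h$. The ratio $\pi^\theta/\pi$ is constant after $t_0$, so the martingale property gives
$$
J(D^i,\theta)=\mathbb E\Big[\int_0^{t_0\wedge\tau^i}\pi^\theta\,dD^i+(\pi^\theta U^i)_{t_0\wedge\tau^i}\Big].
$$
The volatility of $U^i$ is $\Phi_c+\tilde\lambda_c(\delta-D^i)$, and $\Phi_c=g\Phi$. Itô's formula yields
$$
J(D^i,\theta)=\mathcal V^{\mathrm r}(x)+\mathbb E\int_0^{t_0\wedge\tau^i}\pi^\theta\Big[\varepsilon h\,(\tilde\lambda_c-g\tilde\lambda)(\delta-D^i)+\frac{\varepsilon^2h^2}{2R}U^i\Big]dt .
$$
All terms have moments of every order, because the kernels are bounded and $0\le\delta_t,D_t^i\le\max_{s\le t}c_s$.

The weighted sum over $i$ is minimal at $\varepsilon=0$, for every $h$. Also $\tilde\lambda_c-g\tilde\lambda<0$ away from the kink, by (3.8) and $g>0$. Hence
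$$
\sum_i\beta_i\mathbf 1_{\{t<\tau^i\}}(\delta_t-D^i_t)=0\tag{3.10}
$$
for almost every $t$, and then for all $t<T$ by right-continuity.

Let $\hat\tau:=\max_i\tau^i$. On $\{\hat\tau<T\}$ we have $c_{\hat\tau}>\delta_{\hat\tau}$, so (3.10) shows that one of the last survivors is ruined by a lump-sum payment. (This is immediate if $\hat\tau=0$.) Then $\tilde\lambda=1$ at $\hat\tau$, and $\xi_0=U^i_{\hat\tau}=\Phi-(c_{\hat\tau}-\delta_{\hat\tau})$. This contradicts Proposition 2.10 iv. So $\hat\tau=T$ almost surely.

By (3.10), $\delta$ is therefore an average of nondecreasing processes between consecutive ruin times. Being continuous, it is nondecreasing on $[0,T)$. But with positive probability $c$ exceeds $\overline c(0)$ and later reaches zero, and on that event $\delta$ falls from a positive value to zero. This contradiction proves iv. ∎
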